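\documentclass[letterpaper, 11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{fact}[lemma]{Fact}
\newcommand{\one}{{\bf 1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The Space Complexity of Similarity Sums\\ via Weighted Pick-and-Drop Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p_1,\dots,p_n$ be a stream of $n\le m$ items, and let $K$ be a \emph{similarity}: a symmetric function with values in $[0,1]$ and $K(x,x)=1$. The \emph{similarity sum} of the stream is $F=\sum_{i,j}K(p_i,p_j)$. When $K$ is equality, this is the second frequency moment.
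We determine the space needed to approximate $F$, up to polylogarithmic factors and the size of one item, for every similarity that admits disjoint copies, every $m$ and every constant number of passes. The answer is given by two parameters $\kappa_1(m)$ and $\kappa_2(m)$ that measure how far $K$ is from satisfying the Cauchy--Schwarz inequality. In one pass, $O(\epsilon^{-2}\kappa_1\log^2 m)$ stored items suffice and $\Omega(\kappa_1)$ bits are necessary. In two passes, $O(\epsilon^{-4}\kappa_2\log^3 m)$ items suffice, and $\pi$ passes require $\Omega(\kappa_2/\pi)$ bits.

The algorithms use $K$ as a black box. In particular, one pass and $O(\epsilon^{-2}\log^2 m)$ stored points suffice for every positive semidefinite similarity, for which the previous black-box bound was of order $\sqrt m$. With the same space we count the pairs within distance $r$ in an arbitrary metric space, up to an $\epsilon$ fraction of the pairs within distance $2r$. Any constant below $2$ forces linear space. Our tool is a weighted form of pick-and-drop sampling in which each sample competes with the counters of all younger samples.
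\end{abstract}

\section{Introduction}

Let $\mathcal U$ be an arbitrary universe. A \emph{similarity} is a symmetric function $K:\mathcal U\times\mathcal U\to[0,1]$ with $K(x,x)=1$. For finite multisets $A,B$ we write
\begin{equation}
K(A,B)=\sum_{x\in A}\sum_{y\in B}K(x,y),
\end{equation}
where items are counted with multiplicity. For a stream $D=(p_1,\dots,p_n)$, whose length is at most a known bound $m$, the \emph{similarity sum} is
\begin{equation}
F=K(D,D)=\sum_{i,j=1}^nK(p_i,p_j).
\end{equation}
If $K$ is equality then $F$ is the frequency moment $F_2$. If $K$ is a kernel then $F$ is the sum of the kernel matrix. If $K$ indicates that two points are close then $F$ is the size of the similarity self-join.

Alon, Matias and Szegedy \cite{ams} approximated $F_2$ in logarithmic space. Their sketch hashes the coordinates of a vector, so it extends to another similarity when an explicit feature map is available. Zhang \cite{cosine,gauss} treated the cosine similarity, and the Gaussian kernel in fixed dimension, through such maps. Rafiei and Deng \cite{rd} estimated similarity self-joins of records with few attributes. For a positive semidefinite $K$ given as a black box, the best bound we know of is due to Backurs, Indyk, Musco and Wagner \cite{bimw}, who store a uniform sample of order $\sqrt m$ points; see also \cite{ssx}. A bound of the same order holds for noisy versions of equality \cite{noisy}. For unrestricted similarities, Liu and Zhang \cite{lz} showed that one pass requires linear space, and gave sublinear algorithms with several passes. The complexity thus ranges from logarithmic to linear. Sums and norms of frequencies have general characterizations \cite{zeroone,symmetric}, and it is natural to ask which property of $K$ plays this role here.

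We answer this question with the following two parameters.

\begin{definition}\label{def:kappa}
For $m\ge2$, let $\kappa_1(m)$ be the largest integer $N$ for which there are nonempty multisets $A,B$ with
\begin{equation}\label{eq:k1}
N|A|+|B|\le m,\qquad K(A,B)\ge\max\{N\cdot K(A,A),\ K(B,B)\}.
\end{equation}
Let $\kappa_2(m)$ be the largest integer $N$ for which there are nonempty multisets $A,B$ with
\begin{equation}\label{eq:k2}
N|A|+N|B|\le m,\qquad K(A,B)\ge\max\{N\cdot K(A,A),\ N\cdot K(B,B)\}.
\end{equation}
\end{definition}

Both are at least $1$, as $A=B=\{x\}$ shows. We prove the following bounds for $(1\pm\epsilon)$-approximation of $F$.
\begin{itemize}
\item One pass: $O(\epsilon^{-2}\kappa_1(m)\log^2m)$ stored items suffice (Theorem \ref{thm:one}), and $\Omega(\kappa_1(m))$ bits are necessary (Theorem \ref{thm:lower}).
\item More passes: $O(\epsilon^{-4}\kappa_2(m)\log^3m)$ stored items suffice with two passes (Theorem \ref{thm:two}), and $\Omega(\kappa_2(m)/\pi)$ bits are necessary with $\pi$ passes (Theorem \ref{thm:lower}).
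\end{itemize}
The upper bounds hold for every similarity, and the algorithms only evaluate $K$ on the current item and a stored one. The lower bounds hold for all algorithms, provided that $\mathcal U$ has room for disjoint copies of a finite configuration (Definition \ref{def:copies}). Every translation-invariant similarity on a normed space that vanishes at infinity has this property. For constant $\epsilon$ and $\pi$, the bounds match up to a polylogarithmic factor and the number of bits in an item.

Here are four consequences.
\begin{itemize}
\item For every positive semidefinite similarity, such as the Gaussian or Laplacian kernel in any dimension, one pass and $O(\epsilon^{-2}\log^2m)$ stored points suffice (Corollary \ref{cor:psd}).
\item The same bound holds for polynomially decaying similarities, such as $1/(1+\dist^2)$, over \emph{any} metric (Corollary \ref{cor:poly}). This includes edit distance and shortest-path metrics, where a feature map need not exist.
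\item For $e^{-\dist}$ over general metrics the complexity is, up to the same factors, $m^{1/2}$ in one pass and $m^{1/3}$ in any larger constant number of passes (Fact \ref{fct:exp}).
\item Let $F(r)$ be the number of ordered pairs $(i,j)$, including $i=j$, with $\dist(p_i,p_j)\le r$. In any metric space, one pass and $O(\epsilon^{-2}\log^2m)$ stored points give a value between $F(r)$ and $F(r)+\epsilon F(2r)$ (Theorem \ref{thm:join}). With any constant below $2$ in place of $2$, the task needs $\Omega(m)$ bits (Fact \ref{fct:star}).
\end{itemize}

\subsection*{Overview of Main Ideas}

Our starting point is the pick-and-drop sampling of Braverman and Ostrovsky \cite{pd}, which was designed for the moments $F_k$ with $k\ge3$ and was refined in \cite{bksv}. A sample counts its later duplicates, as in \cite{ams}, and it is dropped if its counter falls below $\lambda q$, where $q$ is its age and $\lambda$ is a fixed slope. Unlike a sketch, this method does nothing with two items except compare them. It therefore makes sense for any $K$: let the counter of a sample be its total similarity to the items that follow it.

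We change the rule in two ways. First, each sample draws its own random slope. Its survival probability is then known, and we give it the inverse of this probability as a weight \cite{ht}. Second, we replace the age of a sample by the \emph{weighted sum of the counters of all younger samples}. Roughly, a sample is held only while its own weighted counter is a $1/s$ fraction of that sum. The sums then grow geometrically from young to old, as in an exponential histogram \cite{dgim}, so $O(s\log m)$ samples are held. A sample has no influence on younger ones, so the weights have mean one and are uncorrelated, as in priority sampling \cite{dlt}. A different rule for holding counters was used for frequency moments in \cite{jwz}.

To see the role of $\kappa_1$, suppose that a small set $A$ is hidden in the first half of the stream, that $B$ is the second half, and that $K(A,B)$ is a constant fraction of $F$. We must hold a member of $A$ before seeing any of $B$. The counters in $A$ add up to at least $K(A,A)/2$, so we can expect to hold about $sK(A,A)/F$ members. This fails only if $K(A,A)$ is below $F/s$, and then $A$ and $B$ essentially satisfy (\ref{eq:k1}) with $N=s$. Such a pair embeds the Index problem, so no algorithm can do better.

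The difficulty is that a sample must survive a random threshold at \emph{every} moment, in a stream of arbitrary order. Theorem \ref{thm:var} is our main technical result. It bounds the variance of each weight, for every similarity and every order. The proof uses that the weights form a martingale in two directions, backward in position and forward in time.

With two passes, a pair whose earlier item is hard to hold can be counted from its later item. This step follows the treatment of high-degree vertices by Goldreich and Ron \cite{gr}. Only pairs of two hard items are lost. If these pairs matter, we cut the hard items into short time windows and find two pieces that, after repetition, satisfy (\ref{eq:k2}). Such pieces embed Set Disjointness.

\section{Weighted Pick-and-Drop Sampling}\label{sec:sampling}

Throughout, $0<\epsilon<1$ and $\log$ is to base $2$. We identify a set $T\subseteq[n]$ of positions with the multiset of its items, and write $y(T)=\sum_{i\in T}y_i$ for a vector $y$. For $1\le i\le t\le n$ define
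\begin{equation}
c_i(t)=\sum_{j=i}^tK(p_i,p_j),\qquad d_t=\sum_{j=1}^tK(p_j,p_t),\qquad S=\sum_{i=1}^nc_i(n)=\sum_{t=1}^nd_t.
\end{equation}
The counters $c_i(t)$ and the numbers $d_t$ are deterministic and lie in $[1,m]$. We have $F=2S-n$ and $S\le F\le 2S$, so it is enough to estimate $S$. Charging each pair to its earlier position gives
\begin{equation}\label{eq:charge}
K(T,T)\le2\sum_{i\in T}c_i(t)\qquad\text{for all }T\subseteq[t].
\end{equation}

Let $s$ be an integer with $18\ln m\le s\le m$, and let $\lambda_1,\dots,\lambda_n$ be independent and uniform on $(0,1]$. For $t<i$ put $c_i(t)=0$ and $W_i(t)=w_i(t)=1$. For $t=1,\dots,n$, and then for $i=t,t-1,\dots,1$, define
\begin{align}
R_i(t)&=\sum_{i<j\le t}w_j(t)c_j(t),\label{eq:R}\\
W_i(t)&=\max\left\{W_i(t-1),\ \left\lfloor\frac1s\min\left\{m,\frac{R_i(t)}{c_i(t)}\right\}\right\rfloor\right\},\label{eq:W}\\
w_i(t)&=W_i(t)\,\one_{\lambda_iW_i(t)\le1}.\label{eq:w}
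\end{align}
We use (\ref{eq:R}) also for $i=0$, and for $t<i$, where the sum is empty. Position $i$ is \emph{held} at time $t\ge i$ if $w_i(t)>0$. Since $W_i(t)$ is nondecreasing, a dropped position never returns. Note that $1\le W_i(t)\le m/s$, and that $W_i(t)$ remains defined after $i$ is dropped. We write $c_i,W_i,w_i$ for the values at time $n$, and $v_i=E(W_i-1)$.

\begin{fact}\label{fct:back}
$W_i(t)$ is a function of $\lambda_{i+1},\dots,\lambda_n$. Conditioned on these variables, $w_i(t)$ has mean $1$ and variance $W_i(t)-1$. Hence, for every fixed vector $y$,
$$E\Big(\sum_iy_iw_i\Big)=\sum_iy_i,\qquad \Var\Big(\sum_iy_iw_i\Big)=\sum_iy_i^2v_i.$$
\end{fact}
\begin{proof}
The first claim follows from (\ref{eq:R})--(\ref{eq:w}) by downward induction on $i$, and the second from (\ref{eq:w}). Thus the terms $y_i(w_i-1)$, taken for $i=n,\dots,1$, are martingale differences.
\end{proof}

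The sampler also gives a running estimate of $S$. Define
\begin{equation}
a_t=\sum_{j\le t}w_j(t-1)K(p_j,p_t),\qquad Z(t)=\sum_{u\le t}a_u.
\end{equation}
By Fact \ref{fct:back}, $E(a_t)=d_t$. For $x\in(0,\infty]$ let $\sigma_x$ be the largest $t\in\{0,\dots,n\}$ with $Z(t)\le x$. In particular $\sigma_\infty=n$. Finite values of $x$ are needed only in Section \ref{sec:metric}.

\begin{theorem}\label{thm:var}
For every similarity, every stream, every $i\in[n]$ and every $x\in(0,\infty]$,
\begin{equation}\label{eq:varx}
E\big(W_i(\sigma_x)-1\big)\le\frac8s\sum_{t>i}\frac{E(a_t\one_{t\le\sigma_x})}{c_i(t)}.
\end{equation}
In particular,
\begin{equation}\label{eq:var}
v_i\le\min\Big\{\frac ms,\ \frac8s\sum_{t>i}\frac{d_t}{c_i(t)}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
For an integer $h\ge0$ let $t_h$ be the last time with $c_i(t_h)<2^{h+1}$. Every $t\ge i$ satisfies $2^h\le c_i(t)<2^{h+1}$ for some $h$, so (\ref{eq:W}) gives
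$$W_i(\sigma_x)-1\le\frac1s\sum_{h\ge0}2^{-h}\max_{t\le\min\{\sigma_x,t_h\}}R_i(t).$$
By Lemma \ref{lm:max} below, the $h$-th maximum has expectation at most $2\sum_{i<t\le t_h}E(a_t\one_{t\le\sigma_x})$. For a fixed $t$, the condition $t\le t_h$ means $2^{-h}<2/c_i(t)$, and these powers $2^{-h}$ add up to at most $4/c_i(t)$. This proves (\ref{eq:varx}). For (\ref{eq:var}), take $x=\infty$ and recall that $W_i\le m/s$.
\end{proof}

\subsection{The maximal inequality}

Call the comparison ``$\lambda_jW_j(t)\le1$'' the \emph{test} $(t,j)$. Order the tests by increasing $t$ and then by decreasing $j$. The \emph{history} of a test is the list of outcomes of all earlier tests.

\begin{fact}\label{fct:forward}
The history of the test $(t,j)$ determines $W_j(t)$ and the event $t\le\sigma_x$. Given this history, if $w_j(t-1)>0$ then the test succeeds with probability $W_j(t-1)/W_j(t)$. Thus $w_j(t)$ has conditional mean $w_j(t-1)$ and conditional variance $w_j(t-1)\big(W_j(t)-W_j(t-1)\big)$.
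\end{fact}
\begin{proof}
By induction, the history determines all weights defined before the test, and hence $W_j(t)$. The event $t\le\sigma_x$ is the event $Z(t)\le x$, which depends only on weights at times before $t$. So each test compares one variable with a threshold determined by its history. It follows that, given a history, $(\lambda_1,\dots,\lambda_n)$ is uniform on a product of intervals. If $w_j(t-1)>0$ then the interval of $\lambda_j$ is $(0,1/W_j(t-1)]$. If $w_j(t-1)=0$ then $w_j(t)=0$.
\end{proof}

The next fact is standard; see \cite{bg}. We include its short proof.

\begin{fact}\label{fct:mart}
Let $M$ be a bounded martingale with finitely many steps that starts at $0$. Let $M^*$ be its largest absolute value and let $Q$ be the sum of the conditional variances of its steps. Then, for $a,v>0$,
$$P(M^*>a,\ Q\le v)\le\frac{E(\min\{Q,v\})}{a^2},\qquad E(M^*)\le3E(\sqrt Q).$$
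\end{fact}
\begin{proof}
The conditional variance of a step is known before the step. Freeze $M$ just before the sum of these variances exceeds $v$. The frozen martingale agrees with $M$ when $Q\le v$, and its second moment is at most $E(\min\{Q,v\})$. Doob's inequality gives the first claim. With $v=a^2$ we get $P(M^*>a)\le P(\sqrt Q>a)+E(\min\{Q/a^2,1\})$. Integrating over $a>0$ gives the second.
\end{proof}

\begin{lemma}\label{lm:max}
Let $\sigma=\min\{\sigma_x,u\}$ for a fixed time $u$. Then for every $i$,
$$E\Big(\max_{t\le\sigma}R_i(t)\Big)\le2E\Big(\sum_{i<t\le\sigma}a_t\Big).$$
\end{lemma}
\begin{proof}
Put $R^*=\max_{t\le\sigma}R_i(t)$. We have
$$R_i(t)-R_i(t-1)=\sum_{i<j\le t}w_j(t-1)K(p_j,p_t)+\sum_{i<j\le t}c_j(t)\big(w_j(t)-w_j(t-1)\big).$$
Summing over time, write $R_i=G+M$, where $G$ collects the first sums and $M$ the second. The process $G$ is nondecreasing and $G(\sigma)\le\sum_{i<t\le\sigma}a_t$. By Fact \ref{fct:forward}, $M$ stopped at $\sigma$ is a martingale with one step for each test. Hence $g:=E(G(\sigma))=E(R_i(\sigma))$, and it suffices to show that $E(R^*)\le2g$.

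The conditional variances of the steps add up to
$$Q=\sum_{t\le\sigma}\sum_{i<j\le t}c_j(t)^2\,w_j(t-1)\big(W_j(t)-W_j(t-1)\big).$$
A term is nonzero only if $W_j(t)>W_j(t-1)$. In that case (\ref{eq:W}) gives
$$c_j(t)W_j(t)\le R_j(t)/s\le R_i(t)/s\le R^*/s.$$
Using $1-1/z\le\ln z$ with $z=W_j(t)/W_j(t-1)$, we obtain
\begin{equation}\label{eq:Q}
Q\le\frac{R^*}s\,\Gamma,\qquad\text{where}\quad\Gamma=\sum_{t\le\sigma}\sum_{i<j\le t}c_j(t)w_j(t-1)\ln\frac{W_j(t)}{W_j(t-1)}.
\end{equation}

To bound $\Gamma$, let $\Phi_j(t)=c_j(t)w_j(t)\ln W_j(t)$. Given the history of the test $(t,j)$, the mean of $\Phi_j(t)$ is
$$c_j(t)w_j(t-1)\ln W_j(t)\ \ge\ \Phi_j(t-1)+c_j(t)w_j(t-1)\ln\frac{W_j(t)}{W_j(t-1)},$$
because $c_j(t)\ge c_j(t-1)$. Multiply by $\one_{t\le\sigma}$, which the history determines, and sum over $t$ and $j$. This gives
$$E(\Gamma)\le E\Big(\sum_{j>i}\Phi_j(\sigma)\Big)\le E(R_i(\sigma))\ln m=g\ln m.$$
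By Fact \ref{fct:mart}, (\ref{eq:Q}), the Cauchy--Schwarz inequality and $s\ge18\ln m$,
$$E(R^*)\le g+3\sqrt{E(R^*)\,g\ln m/s}\le g+\sqrt{g\,E(R^*)/2}.$$
Since $E(R^*)$ is finite, it follows that $E(R^*)\le2g$.
\end{proof}

\subsection{Bounded vectors}

\begin{definition}
Let $\Lambda>0$. A vector $y$ with $n$ nonnegative entries is \emph{$\Lambda$-bounded} if $y(T)^2\le\Lambda\cdot K(T,T)$ for every $T\subseteq[n]$.
\end{definition}

\begin{lemma}\label{lm:bounded}
If $y$ is $\Lambda$-bounded then, for every $x\in(0,\infty]$,
$$\sum_iy_i^2\,E\big(W_i(\sigma_x)-1\big)\le\frac{48\,\Lambda\min\{x,F\}\log m}s.$$
\end{lemma}
\begin{proof}
Fix $t$ and list $[t]$ as $i_1,\dots,i_t$ in nonincreasing order of $y_i/c_i(t)$. Let $T_l=\{i_1,\dots,i_l\}$ and $C_l=\sum_{i\in T_l}c_i(t)$, with $C_0=0$. By the ordering and (\ref{eq:charge}),
$$\Big(\frac{y_{i_l}}{c_{i_l}(t)}\Big)^2\le\Big(\frac{y(T_l)}{C_l}\Big)^2\le\frac{2\Lambda}{C_l}.$$
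Since $1\le C_1$ and $C_t\le m^2$,
$$\sum_{i\le t}\frac{y_i^2}{c_i(t)}\le2\Lambda\sum_{l=1}^t\frac{C_l-C_{l-1}}{C_l}\le2\Lambda(1+2\ln m)\le6\Lambda\log m.$$
Now multiply (\ref{eq:varx}) by $y_i^2$, sum over $i$ and exchange the two sums. The result is at most $48\Lambda E(Z(\sigma_x))\log m/s$. Finally, $Z(\sigma_x)\le x$ and $E(Z(\sigma_x))\le E(Z(n))=S\le F$.
\end{proof}

\section{The Streaming Algorithms}

Algorithm \ref{alg:wpd} stores only the held positions. By Fact \ref{fct:forward}, its weights have the distribution defined in Section \ref{sec:sampling}. Whenever a proof below asks for $s>m$, we store the whole stream instead.

\begin{algorithm}
\caption{Weighted P\&D$(K,m,s)$}\label{alg:wpd}
\begin{algorithmic}
\For{each arriving item $p_t$}
\State Pick the record $(t,p_t,c=0,W=1)$ and set $R=0$.
\For{each record $(i,p_i,c,W)$, from the youngest to the oldest}
\State $c=c+K(p_i,p_t)$
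\State $W^+=\max\{W,\lfloor\min\{m,R/c\}/s\rfloor\}$
\State With probability $W/W^+$ set $W=W^+$ and then $R=R+Wc$.
\State Otherwise drop the record.
\EndFor
\EndFor
\State {\bf Output} the remaining records.
\end{algorithmic}
\end{algorithm}

\begin{fact}\label{fct:space}
With probability at least $1-e^{-2s/3}$, at most $1+4s+6s\log m$ positions are held at every time.
\end{fact}
\begin{proof}
By the Chernoff bound, with this probability at most $4s$ positions have $\lambda_i\le2s/m$. Let $i<t$ be any other position held at time $t$. Then $W_i(t)<m/(2s)$. Since $\max\{1,\lfloor z\rfloor\}\ge z/2$, (\ref{eq:W}) forces $W_i(t)\ge R_i(t)/(2sc_i(t))$. Therefore $R_{i-1}(t)\ge(1+\frac1{2s})R_i(t)$. As $R_{t-1}(t)=1$ and $R_0(t)\le m^3$, there are at most $6s\log m$ such positions.
\end{proof}

We abort if this bound is exceeded, which adds less than $0.001$ to the error probability of each run.

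Besides its item, a record needs only $O(\log(m/\epsilon))$ bits. Indeed, positions and weights are integers at most $m$, and we may round $K$ down to multiples of $1/\lceil2m/\epsilon\rceil$. For $|A|\le m$, rounding lowers $K(A,A)$ by at most $\epsilon|A|/2\le\epsilon K(A,A)/2$. So it changes $F$ by at most $\epsilon F/2$. It also increases $\kappa_1$ and $\kappa_2$ by at most a constant factor. If $A,B,N$ satisfy (\ref{eq:k1}) after rounding, then $A$ taken twice, $B$ and $\lfloor N/4\rfloor$ satisfy it before rounding. For (\ref{eq:k2}) take $A$, $B$ and $\lfloor N/2\rfloor$. We ignore rounding from now on.

\subsection{One pass}

\begin{theorem}\label{thm:one}
For every similarity $K$ there is a one-pass algorithm that stores $O(\epsilon^{-2}\kappa_1(m)\log^2m)$ records, evaluates $K$ once per record for each arriving item, and returns a $(1\pm\epsilon)$-approximation of $F$ with probability at least $2/3$.
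\end{theorem}
\begin{proof}
Run Algorithm \ref{alg:wpd}, let $X=\sum_iw_ic_i$ and return $2X-n$. By Fact \ref{fct:back} the output has mean $F$, and $\Var(X)=\sum_ic_i^2v_i$. Put $N=\kappa_1(m)+1$.

Let $B\subseteq[n]$ satisfy $|B|\le2m/3$, and let $y_i=K(\{i\},B)$. We claim that
\begin{equation}\label{eq:half}
\sum_iy_i^2v_i\le102\,NF^2\log m/s.
\end{equation}
Call $i$ \emph{dense} if $y_i\ge6NF/m$. Since $v_i\le m/s$ and $\sum_iy_i\le F$, the other positions contribute at most $6NF^2/s$.

Let $T$ be a nonempty set of dense positions. As $0<y(T)\le F$, the integer $q=\lceil F/y(T)\rceil$ is at most $2F/y(T)$. Let $A$ consist of $q$ repetitions of $T$. Then
$$N|A|\le\frac{2NF|T|}{y(T)}\le\frac m3,\qquad K(A,B)=q\,y(T)\ge F\ge K(B,B).$$
Since $N>\kappa_1(m)$, the remaining condition in (\ref{eq:k1}) fails. That is, $q\,y(T)<Nq^2K(T,T)$, which gives $y(T)^2\le2NF\cdot K(T,T)$. So the vector that equals $y$ on dense positions and $0$ elsewhere is $2NF$-bounded. By Lemma \ref{lm:bounded} the dense positions contribute at most $96NF^2\log m/s$. This proves (\ref{eq:half}).

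Split $[n]$ into two sets of size at most $\lceil m/2\rceil\le2m/3$, and let $y,y'$ be the corresponding vectors. Then $c_i\le y_i+y_i'$, so $\Var(X)\le408NF^2\log m/s$. The theorem follows from Chebyshev's inequality and Fact \ref{fct:space} with $s=O(\epsilon^{-2}N\log m)$.
\end{proof}

The records with position at least $i$ are exactly a run of Algorithm \ref{alg:wpd} on $p_i,\dots,p_n$. Hence the same memory gives the same guarantee for any fixed suffix of the stream, even if the suffix is announced only at the end.

\begin{fact}\label{fct:cs}
If $K(A,B)^2\le\alpha^2K(A,A)K(B,B)$ for all $A,B$, then $\kappa_1(m)\le\alpha^2$ and $\kappa_2(m)\le\alpha$.
\end{fact}
\begin{proof}
Multiply the two lower bounds on $K(A,B)$ in (\ref{eq:k1}), or in (\ref{eq:k2}).
\end{proof}

\begin{corollary}\label{cor:psd}
For every positive semidefinite similarity, one pass and $O(\epsilon^{-2}\log^2m)$ records give a $(1\pm\epsilon)$-approximation of $F$ with probability at least $2/3$. The same holds for the squared Frobenius norm $\sum_{i,j}K(p_i,p_j)^2$ of any positive semidefinite kernel with unit diagonal, even one with negative values.
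\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:one} and Fact \ref{fct:cs} with $\alpha=1$. In the second case, the entrywise square of $K$ is a positive semidefinite similarity by the Schur product theorem.
\end{proof}

\subsection{Two passes}

In this subsection $N=\kappa_2(m)+1$ and $L=3\log m$. Let $e_i=K(\{i\},[n])$, so that $\sum_ie_i=F$. For $\rho>0$ define the deterministic set
$$H_\rho=\{i:e_iv_i>\rho\}.$$
These are the positions that the sampler represents poorly. They may carry much of $F$, but little of it comes from pairs inside $H_\rho$.

\begin{lemma}\label{lm:hard}
$K(H_\rho,H_\rho)\le256\,NL^2F^2/(s\rho)$.
\end{lemma}
\begin{proof}
Write $H=H_\rho$. Since $v_i\le m/s$, each $i\in H$ has $e_i>s\rho/m$, so $|H|\le mF/(s\rho)$. If $8N|H|>m$ then the claimed bound exceeds $F$, and we are done. Assume that $8N|H|\le m$.

Let $\tau(t)=\sum_{u\le t}d_u$. Fix $i\in H$ and group the times $t>i$ by the integer $h\ge0$ with $2^h\le\tau(t)-\tau(i)<2^{h+1}$. Here $2^h\le S\le m^2$, so there are at most $L$ possible values of $h$. The numbers $d_t$ in group $h$ add up to less than $2^{h+1}$. If $t_{i,h}$ is the first time in group $h$, then (\ref{eq:var}) gives $v_i\le\frac{16}s\sum_h2^h/c_i(t_{i,h})$, where the sum is over nonempty groups. So some $h$ satisfies
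\begin{equation}\label{eq:scale}
c_i(t_{i,h})\le\frac{16L2^h}{sv_i}\le\frac{16L2^he_i}{s\rho}.
\end{equation}
Assign one such $h$ to each $i\in H$. This partitions $H$ into at most $L$ nonempty classes $H^{(h)}$.

Fix a class and divide it into \emph{windows} according to the value of $\lceil\tau(i)/2^h\rceil$. The number $k$ of nonempty windows is at most $\min\{|H|,2F/2^h\}$. Cut the windows further into $k'\le2k$ pieces, each of size at most $\lceil|H|/k\rceil\le2|H|/k$. If $i\le j$ lie in one piece then $\tau(j)-\tau(i)<2^h$, so $j<t_{i,h}$. Apply (\ref{eq:charge}) to each piece $T$ with $t=\max T$, and use (\ref{eq:scale}):
$$\sum_{\text{pieces }T}K(T,T)\le\frac{32L2^h\,e(H^{(h)})}{s\rho}.$$
Let $A_h$ be a uniformly random piece, repeated $k'$ times. Every position of $H^{(h)}$ has expected multiplicity $1$ in $A_h$. Moreover $|A_h|\le4|H|$, and
$$E\big(K(A_h,A_h)\big)=k'\sum_{\text{pieces }T}K(T,T)\le\frac{128LF\,e(H^{(h)})}{s\rho}.$$

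Let $(A_h')$ be an independent copy of the family $(A_h)$. We always have $N|A_h|+N|A'_{h'}|\le8N|H|\le m$. Since $N>\kappa_2(m)$, the second condition in (\ref{eq:k2}) fails, and so
$$K(A_h,A'_{h'})\le N\big(K(A_h,A_h)+K(A'_{h'},A'_{h'})\big).$$
By independence, the left side has expectation $K(H^{(h)},H^{(h')})$. Summing over $h$ and $h'$,
$$K(H,H)\le2NL\sum_hE\big(K(A_h,A_h)\big)\le\frac{256NL^2F^2}{s\rho}.\qedhere$$
\end{proof}

We now describe the algorithm. It has parameters $s$ and $\ell$.

The first pass runs Algorithm \ref{alg:wpd} and keeps its output, with weights $w_i$. The second pass runs an independent copy, whose variables we denote by $R',W',w'$. In addition, when $p_j$ arrives in the second pass, we use the first output to compute
$$g_j=\sum_{i\ge j}w_iK(p_j,p_i).$$
This is an unbiased prediction of $c_j$. We maintain $G=\sum_jg_j$, which ends up positive because $w_n=1$. By weighted reservoir sampling we also draw independent positions $J_1,\dots,J_\ell$ with $P(J_u=j)=g_j/G$.

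While $j$ occupies a reservoir we store $j$, $p_j$, $c_j(t)$ and $W'_j(t)$, whether or not the second sampler holds $j$. This is possible because $j$ enters the reservoir on arrival, and $R'_j(t)$ can be read from the records of the second sampler.

For $\theta>0$ call $j$ \emph{heavy} if $c_j(W'_j-1)>\theta$, and \emph{light} otherwise. At the end we can compute, for any $\theta$,
\begin{equation}
X(\theta)=\sum_{j\text{ light}}w'_jc_j+\frac G\ell\,\big|\{u:J_u\text{ is heavy}\}\big|.
\end{equation}

\begin{lemma}\label{lm:twoerr}
Fix $\theta>0$ and let $\gamma=256NL^2F/(s\theta)$. Then
$$E|X(\theta)-S|\le2\sqrt{\theta F}+F/\sqrt\ell+4F\sqrt\gamma.$$
\end{lemma}
\begin{proof}
Let $b_i=\sum_{j\le i,\ j\text{ heavy}}K(p_j,p_i)$. Then $\sum_{j\text{ heavy}}(g_j-c_j)=\sum_i(w_i-1)b_i$, so $X(\theta)-S$ is the sum of the four terms
$$\Delta_1=\sum_{j\text{ light}}(w'_j-1)c_j,\qquad\Delta_2=\frac G\ell\big|\{u:J_u\text{ is heavy}\}\big|-\sum_{j\text{ heavy}}g_j,$$
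$$\Delta_3=\sum_{i\notin H_\theta}(w_i-1)b_i,\qquad\Delta_4=\sum_{i\in H_\theta}(w_i-1)b_i.$$

Whether $j$ is light is determined by $W'_j$. By Fact \ref{fct:back}, the summands of $\Delta_1$ are therefore martingale differences, with conditional variances at most $\theta c_j$. So $E(\Delta_1^2)\le\theta F$.

Given both samplers, $\Delta_2$ has mean $0$ and variance at most $G^2/\ell$. Since $E(G)=S$, we get $E|\Delta_2|\le F/\sqrt\ell$.

The numbers $b_i\le e_i$ depend only on the second sampler. Conditioning on it and using Fact \ref{fct:back}, we get $E(\Delta_3^2)\le\sum_{i\notin H_\theta}e_i^2v_i\le\theta F$.

Finally, Markov's inequality gives
$$P(j\text{ is heavy})\le\min\{1,e_jv_j/\theta\}=\int_0^1\one_{j\in H_{z\theta}}\,dz.$$
We have $E|w_i-1|\le2$, and $H_\theta\subseteq H_{z\theta}$ for $z\le1$. By independence and Lemma \ref{lm:hard},
$$E|\Delta_4|\le2\int_0^1K(H_{z\theta},H_{z\theta})\,dz\le2F\int_0^1\min\{1,\gamma/z\}\,dz\le2F\int_0^1\sqrt{\gamma/z}\,dz=4F\sqrt\gamma.\qedhere$$
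\end{proof}

\begin{theorem}\label{thm:two}
For every similarity $K$ there is a two-pass algorithm that stores $O(\epsilon^{-4}\kappa_2(m)\log^3m)$ records and returns a $(1\pm\epsilon)$-approximation of $F$ with probability at least $2/3$.
\end{theorem}
\begin{proof}
Let $\eta=\epsilon/10^4$, $\ell=\lceil\eta^{-2}\rceil$ and $s=\lceil2048NL^2\eta^{-4}\rceil$. At the end compute $V=G+\sum_jw'_jc_j$. Let $\hat\theta$ be the largest integer power of $2$ that is at most $\eta^2V$, and return $2X(\hat\theta)-n$. The space bound follows from Fact \ref{fct:space}.

Let $\Theta$ be the set of integer powers of $2$ in $[\eta^2S/4,\,32\eta^2S]$. It is nonempty and has at most $8$ elements. For $\theta\in\Theta$ we have $\gamma\le\eta^2$, so Lemma \ref{lm:twoerr} gives $E|X(\theta)-S|\le17\eta F$. By Markov's inequality and the union bound, with probability at least $0.94$,
\begin{equation}\label{eq:alltheta}
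|X(\theta)-S|\le\epsilon F/4\qquad\text{for all }\theta\in\Theta.
\end{equation}
Also $E(V)=2S$, so $V\le32S$ with probability at least $15/16$. Suppose that both events occur. Since $V\ge X(\theta)$ for every $\theta$, (\ref{eq:alltheta}) gives $V\ge S-F/4\ge S/2$. Hence $\hat\theta\in\Theta$, and the output is within $\epsilon F/2$ of $F$.
\end{proof}

\section{The Lower Bounds}

\begin{definition}\label{def:copies}
A similarity $K$ \emph{admits disjoint copies} if, for every finite $\mathcal V\subseteq\mathcal U$, every integer $k$ and every $\delta>0$, there are maps $\phi_1,\dots,\phi_k:\mathcal V\to\mathcal U$ such that for all $x,y\in\mathcal V$ and $a\ne b$,
$$K(\phi_a(x),\phi_a(y))=K(x,y),\qquad K(\phi_a(x),\phi_b(y))\le\delta.$$
\end{definition}

Equality on an infinite universe admits disjoint copies. For a translation-invariant similarity that vanishes at infinity, take distant translations. Any similarity acquires the property if items also carry an integer key and items with different keys have similarity $0$.

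We use two classical bounds for protocols with public randomness and error $1/3$. In Index, Alice has $z\in\{0,1\}^N$, Bob has $j\in[N]$, and Bob must output $z_j$ after one message from Alice. The message needs $\Omega(N)$ bits \cite{knr}. In Set Disjointness, the players must decide whether their subsets of $[N]$ intersect. This needs $\Omega(N)$ bits with any number of rounds \cite{ks}.

\begin{theorem}\label{thm:lower}
Let $K$ admit disjoint copies, and consider algorithms that err with probability at most $1/3$.
\begin{enumerate}
\item For every integer $u\ge1$, a one-pass $(1\pm\frac1{4u})$-approximation of $F$ on streams of length at most $u^2m$ needs $\Omega(u^2\kappa_1(m))$ bits.
\item A $\pi$-pass $(1\pm\frac14)$-approximation of $F$ on streams of length at most $m$ needs $\Omega(\kappa_2(m)/\pi)$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}
We compute as if different copies had similarity $0$. The gaps below are strict, so they persist when $\delta$ is small enough.

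For part 1, let $A,B$ satisfy (\ref{eq:k1}) with $N=\kappa_1(m)$. Take copies $\phi_{a,b}$ of the items of $A$ and $B$, for $a\in[u^2N]$ and $b\in\{0,1\}$. Given $z\in\{0,1\}^{u^2N}$, Alice inserts $\phi_{a,z_a}(A)$ for every $a$ and sends the memory to Bob. He inserts $\phi_{j,1}(B)$, repeated $u$ times. The length is at most $u^2m$, and
$$F=u^2\big(N\cdot K(A,A)+K(B,B)\big)+2uz_jK(A,B).$$
The first term is fixed and is at most $2u^2K(A,B)$. So the two values of $F$ differ by a factor of at least $1+\frac1u>\frac{4u+1}{4u-1}$, and Bob learns $z_j$.

For part 2, let $A,B$ satisfy (\ref{eq:k2}) with $N=\kappa_2(m)$. Take copies $\phi_{a,b}$ for $a\in[N]$ and $b\in\{1,2,3\}$. Let $I$ and $J$ be the players' sets. Alice inserts $\phi_{a,1}(A)$ for $a\in I$ and $\phi_{a,2}(A)$ for $a\notin I$. Bob inserts $\phi_{a,1}(B)$ for $a\in J$ and $\phi_{a,3}(B)$ for $a\notin J$. The length is at most $m$, and
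$$F=N\big(K(A,A)+K(B,B)\big)+2|I\cap J|\,K(A,B).$$
The first term is fixed and is at most $2K(A,B)$, so an intersection at least doubles $F$. The players simulate $\pi$ passes by sending the memory $2\pi-1$ times.
\end{proof}

Part 1 with $u=1$ matches Theorem \ref{thm:one}, and part 2 matches Theorem \ref{thm:two}. If $\kappa_1$ is bounded, part 1 also shows that the factor $\epsilon^{-2}\kappa_1$ in Theorem \ref{thm:one} is necessary for long streams. The reductions use only polynomially many different items, so these can be named with $O(\log(um))$ bits.

\section{Metric Spaces}\label{sec:metric}

Let $\mathcal U$ be a metric space. Write $K_r(x,y)=\one_{\dist(x,y)\le r}$ and $F(r)=K_r(D,D)$. The similarity $K_r$ can be very far from satisfying the Cauchy--Schwarz inequality, but doubling the radius on one side restores it.

\begin{lemma}\label{lm:metric}
For all multisets $A,B$ there is a positive semidefinite matrix $\Pi$, indexed by the members of $B$, such that $0\le\Pi\le K_{2r}$ entrywise and
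$$K_r(A,B)^2\le K_{2r}(A,A)\,\Pi(B,B)\le K_{2r}(A,A)\,K_{2r}(B,B).$$
\end{lemma}
\begin{proof}
For $b\in B$ let $n_b=K_r(A,\{b\})$. For $a\in A$ let $\xi_a$ be the vector with $\xi_a(b)=n_b^{-1/2}$ if $\dist(a,b)\le r$, and $\xi_a(b)=0$ otherwise. Put $\Pi=\sum_{a\in A}\xi_a\xi_a^\top$. The entry $\Pi(b,b')$ is at most $1$, since at most $\min\{n_b,n_{b'}\}$ members of $A$ are within distance $r$ of both points. It is $0$ if $\dist(b,b')>2r$. Also $\Pi(B,B)=\sum_a\|\xi_a\|_1^2$.

If $\dist(a,b)\le r$ then $n_b\le K_{2r}(\{a\},A)$ by the triangle inequality. Thus
$$K_r(\{a\},B)\le\sqrt{K_{2r}(\{a\},A)}\ \|\xi_a\|_1.$$
Sum over $a$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Decaying similarities}

\begin{corollary}\label{cor:poly}
Let $K=f(\dist)$, where $f\ge0$ is nonincreasing, $f(0)=1$ and $f(x/2)\le\alpha f(x)$ for all $x$. In every metric space $\kappa_1(m)\le\alpha^2$, so one pass and $O(\alpha^2\epsilon^{-2}\log^2m)$ records suffice.
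\end{corollary}
\begin{proof}
For $z\in(0,1)$ let $\nu(z)$ count the pairs in $A\times B$ with $f(\dist)>z$. Let $\nu_A(z)$ and $\nu_B(z)$ count the pairs in $A\times A$ and in $B\times B$ with $f(\dist/2)>z$. If $\nu(z)>0$, apply Lemma \ref{lm:metric} with $r$ the largest distance counted by $\nu(z)$. This gives $\nu(z)^2\le\nu_A(z)\nu_B(z)$. Hence
$$K(A,B)^2=\Big(\int_0^1\nu\Big)^2\le\int_0^1\nu_A\int_0^1\nu_B\le\alpha^2K(A,A)K(B,B).$$
Now use Fact \ref{fct:cs} and Theorem \ref{thm:one}.
\end{proof}

For example, $1/(1+\dist^2)$ has $\alpha=4$. With faster decay, the length conditions in Definition \ref{def:kappa} determine the exponent.

\begin{fact}\label{fct:exp}
Let $K=e^{-\dist}$. In every metric space $\kappa_1(m)\le m^{1/2}$ and $\kappa_2(m)\le m^{1/3}$. In $\ell_\infty$, where $K$ admits disjoint copies, both bounds are tight up to constant factors.
\end{fact}
\begin{proof}
The triangle inequality gives $K(b,b')\ge K(a,b)K(a,b')$. So $K(B,B)\ge K(\{a\},B)^2$ for every $a$. With $c=K(A,B)$ and the best $a\in A$, we get $K(B,B)\ge c^2/|A|^2$. Also $K(A,A)\ge|A|$. Under (\ref{eq:k1}) these give $N|A|\le c\le|A|^2$, so $N^2\le N|A|\le m$. Under (\ref{eq:k2}) they give $N|A|\le c\le|A|^2/N$, so $N^3\le N|A|\le m$.

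Every finite metric embeds isometrically in $\ell_\infty$. For $k\ge2$, take disjoint sets $A,B$ with distance $\ln k$ across and distance $2\ln k$ inside each set. If $|A|=2k$ and $|B|=k^2$, then $K(A,B)=2k^2$, $K(A,A)\le4k$ and $K(B,B)\le2k^2$. So $\kappa_1(2k^2)\ge\lfloor k/2\rfloor$. If $|A|=|B|=k^2$, then $K(A,B)=k^3$ and $K(A,A)=K(B,B)\le2k^2$. So $\kappa_2(k^3)\ge\lfloor k/2\rfloor$.
\end{proof}

\subsection{Counting close pairs}

To estimate $F(r)$ we run the sampler at radius $2r$. Lemmas \ref{lm:bounded} and \ref{lm:metric} then give error $\epsilon F(2r)$ in either direction. We want an output that is at least $F(r)$, and $F(2r)$ is unknown. So we bound the error by quantities that the algorithm observes. Write $Z=Z(n)$.

\begin{lemma}\label{lm:bar}
If $y$ is $\Lambda$-bounded and $\eta>0$, then
$$P\Big(\Big|\sum_iy_i(w_i-1)\Big|>\eta\max\{\Lambda,Z\}\Big)\le\frac{100}\eta\sqrt{\frac{\log m}s}.$$
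\end{lemma}
\begin{proof}
By Fact \ref{fct:back}, $M=\sum_iy_i(w_i-1)$ is the final value of a martingale whose conditional variances add up to $Q=\sum_iy_i^2(W_i-1)$. If the event in the lemma occurs, then $Z\le x$ and $|M|>\eta x/2$ for some $x=2^h\Lambda$ with integer $h\ge0$.

Fix $h$ and put $a=\eta x/2$. If $Z\le x$ then $\sigma_x=n$. So Lemma \ref{lm:bounded} gives $E(Q\one_{Z\le x})\le\mu$, where $\mu=48\Lambda x\log m/s$. By Markov's inequality and Fact \ref{fct:mart}, with $v=a\sqrt\mu$,
$$P(Z\le x,\ |M|>a)\le\frac\mu v+\frac v{a^2}=\frac{2\sqrt\mu}a=\frac4\eta\sqrt{\frac{48\log m}s}\ 2^{-h/2}.$$
Summing over $h$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:join}
For every metric space and every $r$ there is a one-pass algorithm that stores $O(\epsilon^{-2}\log^2m)$ records and, with probability at least $2/3$, returns a value $\tilde F$ with
$$F(r)\le\tilde F\le F(r)+\epsilon F(2r).$$
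\end{theorem}
\begin{proof}
Let $\eta=\epsilon/200$. Run Algorithm \ref{alg:wpd} with $K=K_{2r}$ and maintain $Z$. Give each record a second counter, whose final value is $y_i=\sum_{j\ge i}K_r(p_i,p_j)$. Note that $F(r)=2\sum_iy_i-n$. With $X=\sum_iw_ic_i$, return
$$\tilde F=2\sum_iw_iy_i-n+2\eta(Z+4X).$$

Among the positive semidefinite $n\times n$ matrices with $0\le\Pi(i,j)\le K(p_i,p_j)$, let $\Pi$ have the largest sum of entries, and call this sum $\Lambda$. The maximum exists by compactness, and the identity matrix shows that $\Lambda\ge n$. Since $y(T)\le K_r(T,[n])$, Lemma \ref{lm:metric} shows that $y$ is $\Lambda$-bounded.

Let $y'_i=\sum_{j\ge i}\Pi(i,j)$. Then $y'_i\le c_i$ and $\sum_iy'_i\ge\Lambda/2$. The vector $y'$ is $\Lambda$-bounded as well, because
$$y'(T)^2\le\Pi(T,[n])^2\le\Pi(T,T)\,\Lambda\le K(T,T)\,\Lambda.$$

Choose $s=O(\eta^{-2}\log m)$ so that the bound in Lemma \ref{lm:bar} is at most $0.1$. Since $E(Z+4X)=5S\le5F(2r)$, with probability at least $0.7$ we have $Z+4X\le50F(2r)$ and the deviations for both $y$ and $y'$ are at most $\eta\max\{\Lambda,Z\}$. Assume this. If $\Lambda\ge Z$ then
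$$X\ge\sum_iw_iy'_i\ge\Lambda/2-\eta\Lambda\ge\Lambda/4.$$
So in all cases $\max\{\Lambda,Z\}\le Z+4X$. Therefore $|\sum_iy_i(w_i-1)|\le\eta(Z+4X)$, and
$$F(r)\le\tilde F\le F(r)+4\eta(Z+4X)\le F(r)+\epsilon F(2r).\qedhere$$
\end{proof}

The constant $2$ is optimal. The obstacle is a star whose center arrives early, a difficulty also noted in \cite{noisy}; compare the linear lower bound in \cite{lz}.

\begin{fact}\label{fct:star}
Let $r>0$, let $1\le\beta<2$ and let $q\ge1$ be an integer with $2q^2\le m$. There is a metric space in which any one-pass algorithm that returns a value in $[F(r),\,qF(\beta r)]$ with probability at least $2/3$ needs $\Omega(m/q^2)$ bits.
\end{fact}
\begin{proof}
Let $N=\lfloor m/(2q^2)\rfloor$. Take $2N$ stars far from each other, indexed by $[N]\times\{0,1\}$, each with $Nq^2$ edges of length $r$. Different leaves are at distance at least $2r$, so $F(\beta r)=F(r)$. Given an instance of Index, Alice inserts the center of star $(a,z_a)$, repeated $q$ times, for every $a\in[N]$. Bob inserts the leaves of star $(j,1)$. The length is at most $m$ and $F(r)=2Nq^2(1+qz_j)$, so the output determines $z_j$.
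\end{proof}

\end{document}
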